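# NEAR GAUSSIAN WEIGHTS, NO LOSS STOPS THE DRIFT OF AN ACTIVE PRE-NORM LOOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hidden state of a pre-norm looped model tends to grow with every loop. The readout blind spot explains why a normalized exit does not oppose this growth, but not what drives it or what it takes to stop it. We prove a lower bound on the growth that does not depend on the loss. It applies to wide stacks of Lipschitz neurons and narrow attention heads, with Gaussian noise in the initial state and weights that are bounded and *unaligned*. Suppose the updates are bounded and the block stays *active*, with gain at least $\gamma$ per loop (for ReLU, a rescaled count of firing neurons). Then, with high probability, the norm crosses any given line of slope below $\gamma$, once the width is large and the alignment small. The slope is sharp. At width $d$, bounded weights are unaligned outside a set of Gaussian measure $e^{-\Omega(d^2)}$, and the order $d^2$ is also sharp. A raw readout or a norm penalty can therefore bound such a loop only by moving its weights a constant relative distance from a Gaussian initialization. For branches with frozen rotation-invariant features, we also show that the blind spot acts as a conservation law. In the limit of many loops, if the loop settles on its training inputs, gradient descent through a normalized readout preserves the mean eigenvalue of the branch Jacobian up to a term of relative order $1/d$, however long it runs.

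## 1 INTRODUCTION

A looped language model spends more computation by running one block more times (Dehghani et al., 2019; Geiping et al., 2025; Zhu et al., 2025). With pre-norm residual connections, each pass adds to the hidden state and nothing rescales it. Anonymous (2026) find that the norm then grows at every loop, from 631 at loop 1 to 3,046 at loop 8 in a 1.4B model. They trace the lack of control to the *readout blind spot*: a normalized prediction head gives the scale no local gradient. Their analysis is conditional on the block having a positive radial update, yet a loss that ignores growth ignores shrinkage too. This leaves a question: *why does the update point outward, and what must training do to turn it around?*

Random weight-tied networks are known to accumulate norm quickly (Yang, 2019; Wang et al., 2026). That does not settle the trained case, since a single learned bias can cancel the update at any chosen state. A bound that holds for every loss must survive biases, inputs and contexts chosen by someone who has seen the weights.

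We obtain such a bound by following a perturbation of the initial state. Unless the block's write weights are aligned with its read weights, each pass sends this perturbation into a new orthogonal direction, where it cancels nothing. Weight sharing makes the contributions of different loops add coherently. A loop with gain $\gamma$ and scale $s$ thus multiplies the perturbation by about $1+\gamma/s$. The state contains the perturbation, so its norm has to keep up, which takes an increase of about $\gamma$ per loop.

**Observation 1.1** (Drift is at least gain, informal). *A wide pre-norm loop with unaligned weights and a noisy initial state cannot both keep its gain and hold its norm under a line of smaller slope. This is true whichever loss produced the weights.*

Our contributions are:

1. **A sharp growth law.** For unaligned weights and Lipschitz units, we bound the norm from below along most noisy orbits, at finite width and over a horizon that grows as the alignment falls (Section 2). For active loops with bounded updates, this forces drift at the rate of the gain (Section 3).
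2. **The price of loss-side scale control.** Under the same hypotheses on the orbit, bounded weights that stop the drift lie a constant relative distance from a Gaussian initialization. Selecting them takes $\Omega(d^2)$ nats, a constant per weight (Section 3).
3. **The blind spot as a conservation law.** With frozen rotation-invariant features, long-loop training on settled inputs almost conserves the *leak*, the quantity that would let a loop converge without growing (Section 4).

## 2 MECHANISM: AN UNALIGNED BLOCK CANNOT CANCEL ITS INPUT

For vectors we write $\langle x,y\rangle=x^\top y/d$, and for matrices $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/d$. In both cases $\|\cdot\|$ is the associated norm, which is the RMS norm on $\mathbb R^d$. We fix a constant $B\ge10$.

We follow one token and count each sublayer application as a *step*, so a loop through $L$ sublayers takes $L$ steps. With $s_k=\|H_k\|$ and $u_k=H_k/s_k$,

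$$H_{k+1}=H_k+v_k+W g_k(Ru_k),\qquad H_0=h+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d). \tag{1}$$

Here $R\in\mathbb R^{N\times d}$ and $W\in\mathbb R^{d\times N}$ collect the read and write weights of all sublayers, and $d\le N\le Bd$. The $N$ hidden coordinates are split into fixed *units* of size at most $q$. The map $g_k$ acts on each unit separately and is 1-Lipschitz, which fixes the unit of length. On each unit it is either $C^1$ or a scalar piecewise-linear activation. Its Jacobian $D_k$ at $Ru_k$ is block diagonal, with either slope used at a kink. We call block-diagonal matrices of this shape *patterns*.

The vectors $h,v_k$ and the maps $g_k$ may depend on the weights in any way, but not on $\xi$. They account for embeddings, biases, input injection and the choice of sublayer. An attention head is a unit that reads the token's query, key and value, with its output padded by zeros. In a causal model the cached keys and values do not depend on $\xi$, so they are part of $g_k$. Heads and SwiGLU units are Lipschitz once their inputs are smoothly clipped.

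We call weights *bounded* if $\|W\|_{\rm op},\|R\|_{\rm op}\le B$, and *Gaussian* if their entries are independent $\mathcal N(0,1/d)$. Write $X(D)=WDR$.

**Definition 1** (Unaligned weights). Bounded weights are *$\epsilon$-unaligned* if, for all $m,n\ge0$ and all patterns $D_i,E_i$ of operator norm at most one,

$$\Big|\big\langle X(D_1)\cdots X(D_m),\,X(E_1)\cdots X(E_n)\big\rangle-\mathbf 1_{m=n}\prod_{i=1}^{m}\langle D_i,E_i\rangle\Big|\le\epsilon\Lambda^{m+n}. \tag{2}$$

The constant $\Lambda$ is fixed by the next lemma. The case $m=1$, $n=0$ says that no pattern makes the Jacobian resemble $-I$. The other cases say that paths of different lengths through the block cannot cancel one another.

**Lemma 1** (Rarity: alignment is exponentially unlikely). There is $\Lambda=\Lambda(B)$ with the following properties.

(a) If $\epsilon\ge\sqrt{q/d}$, Gaussian weights are bounded but not $\epsilon$-unaligned with probability at most $e^{-\epsilon^2d^2}$.

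(b) If $(W,R)$ is $\epsilon$-unaligned, $(W',R')$ is bounded, and $\|W'-W\|+\|R'-R\|\le\epsilon'$, then $(W',R')$ is $(\epsilon+\epsilon')$-unaligned.

Gaussian weights have $\|W\|\approx\sqrt{N/d}$, so the distance in (b) measures relative change.

**Definition 2** (Gain). Fix a *reference pattern* $E$ with $\|E\|=1$ and $\|E\|_{\rm op}\le B$. It may depend on anything except $\xi$. The *gain* at step $k$ is $\gamma_k=\langle D_k,E\rangle$. Along an orbit, put

$$f_k(z)=\prod_{j<k}\Big(1+\frac{\gamma_j}{s_j}z\Big)=\sum_n f_{k,n}z^n,\qquad |f_k|^2=\sum_n f_{k,n}^2,\qquad \pi_k=\prod_{j<k}\Big(1+\frac1{s_j}\Big),$$

with $\pi_k=\infty$ if the orbit reaches zero before step $k$.

**Theorem 2** (Growth: the norm contains the amplified noise). There are $c_0,\epsilon_0>0$, depending only on $B$, such that the following holds. Let the weights be $\epsilon$-unaligned with $d^{-1/2}\le\epsilon\le\epsilon_0$, and let $0<\sigma\le1$ and $k_{\max}\ge1$. With probability at least $1-k_{\max}/\sqrt d$ over $\xi$,

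$$s_k\ \ge\ (1-\epsilon^{c_0})\,\sigma\,|f_k|\qquad\text{for every }k\le k_{\max}\text{ with }\pi_k\le\epsilon^{-c_0}. \tag{3}$$

The bound concerns the nonlinear orbit and uses the gains and scales that this orbit takes. The noise need not be infinitesimal, and the orbit need not converge. The proof shows that the vectors $X(E)^n\xi$ are nearly orthonormal and that $H_k$ has coordinate close to $\sigma f_{k,n}$ along the $n$th one. Details are in Appendix A.

## 3 LOSS-SIDE SCALE CONTROL REQUIRES ALIGNMENT

An orbit is *$\gamma$-active* if its gains are nonnegative and sum to at least $\gamma$ in each loop. The scales appear on both sides of (3), and a small norm at early loops makes the right side large later. For an active orbit, this feedback forces growth.

**Theorem 3** (Drift is at least gain). Fix $B$, $L$, $U$ and $0\le a<\gamma$. There are constants $C_1,C_2$ such that the following holds. Let $0<\sigma\le1\le S$ and $K=\lceil(2S/\sigma)^{C_1}\rceil$, and let the weights be $\epsilon$-unaligned with

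$$d^{-1/2}\le\epsilon\le\epsilon_*:=(2S/\sigma)^{-C_2\log(2/\sigma)}. \tag{4}$$

Then the probability that all of the following hold over the first $K$ loops is at most $d^{-1/4}$:

(i) every step has $\|H_{k+1}-H_k\|\le U$;

(ii) the orbit is $\gamma$-active;

(iii) $s_{tL}\le S+at$ for $0\le t\le K$.

If $a=0$, one may take $K=\lceil C_1S\log(2S/\sigma)\rceil$ instead.

For fixed noise, both $K$ and $1/\epsilon_*$ are polynomial in $S$. Two common situations give activity.

**Monotone neurons.** Suppose the stack contains $N_1\ge d$ neurons with nondecreasing activations, alongside any other units. Let $E$ equal $\sqrt{d/N_1}$ on these neurons and zero elsewhere. The gain of a loop is then the sum of their slopes divided by $\sqrt{dN_1}$. For ReLU this counts firing neurons. For leaky ReLU with smaller slope $\alpha>0$, every orbit is $\alpha\sqrt{N_1/d}$-active, so (ii) is automatic.

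**Loops that hold their pattern.** Suppose that whenever sublayer $\ell$ runs, its pattern is within $\delta\|D_*^\ell\|$ of a fixed pattern $D_*^\ell$, where $\delta<1$. Here $D_*^\ell$ is supported on that sublayer and has operator norm at most one. Put $D_*=\sum_\ell D_*^\ell$ and assume $\|D_*\|\ge1/B$. Taking $E=D_*/\|D_*\|$ shows that the orbit is $(1-\delta)\|D_*\|$-active. By (2), $\|D_*\|^2=\|WD_*R\|^2+O(\epsilon)$. The relevant gain is therefore the RMS singular value of the block Jacobian, whatever the units are.

Say that bounded weights *control scale* if, for some choice of $h,v_k,g_k$ and $E$, conditions (i)–(iii) hold together with probability above $d^{-1/4}$.

**Corollary 4** (The price of scale control). Fix the parameters of Theorem 3 and let $d\ge4q/\epsilon_*^2$.

(a) The weights that control scale lie in a set of Gaussian measure at most $e^{-\epsilon_*^2d^2}$.

(b) With probability at least $1-3e^{-d}$ over a Gaussian initialization $(W_0,R_0)$, all weights that control scale satisfy $\|W-W_0\|+\|R-R_0\|>\epsilon_*/2$.

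(c) Any distribution over weights that controls scale with probability at least $1/2$ has KL divergence at least $\epsilon_*^2d^2/2-\log2$ from the Gaussian.

Neither the loss nor the optimizer enters these statements, and $\epsilon_*$ does not depend on $d$. Part (b) rules out bounded updates of rank $o(d)$. Part (c) rules out Gibbs posteriors proportional to $e^{-\beta\mathcal L}$ times the Gaussian prior when $\mathcal L\ge0$ and $\beta\,\mathbb E_{\rm prior}\mathcal L=o(d^2)$, because Jensen's inequality bounds their divergence by this quantity. The loss $\mathcal L$ may include raw readouts and norm penalties. Inter-loop normalization is not affected, since it rescales the skip path and falls outside (1).

**Proposition 5** (Sharpness). (a) Theorem 3 fails for $a=\gamma$. (b) For $N=4d$, $L=1$, $g_k=\mathrm{id}$, $v_k=0$ and large $d$, there is a set of bounded weights of Gaussian measure $e^{-O(d^2)}$ on which every orbit is $2$-active and satisfies $s_k\le\max(s_0,1200)$ for all $k$.

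The proofs are in Appendix B. The weights in (b) have $W\approx-R^\top$, so each neuron subtracts what it reads.

## 4 THE BLIND SPOT CONSERVES THE LEAK

Long training can move the weights further than Section 3 allows. We now ask whether it can learn to subtract through a normalized readout. We use a model with frozen features, in which training of any duration can be analyzed. In this section $t$ counts loops, $H_t$ is the state after $t$ loops, and $d\ge2$.

A token has direction $u$ and context $c$, which consists of the input text and the current directions of earlier tokens. Sublayer $\ell$ adds

$$b^\ell(u;c)=b_0^\ell(u;c)+\Theta\,\varphi^\ell(u,c),\qquad \varphi^\ell(u,c)=\bigoplus_{m\ge0}u^{\otimes m}\otimes\psi_m^\ell(c). \tag{5}$$

The linear map $\Theta$ starts at zero and is trained. The maps $b_0^\ell$ and $\varphi^\ell$ are fixed and $C^1$, and different sublayers use orthogonal parts of a Hilbert feature space. We assume

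$$A^2:=\sup_c\sum_{\ell,m}m^2\|\psi_m^\ell(c)\|^2<\infty.$$

By the Hermite expansion, features of this form describe an infinitely wide MLP, or infinitely many heads attending to strictly earlier tokens, with frozen Gaussian read weights. Put $b=\sum_\ell b^\ell$.

**Definition 3** (Leak). Let $P_u$ project onto $u^\perp$, and let $J=P_u\,\partial_ub(u;c)$ act on $u^\perp$. The *leak* is $\lambda(u;c)=-\operatorname{tr}J/(d-1)$. Its value at $\Theta=0$ is $\lambda_0(u;c)$.

Suppose $b(u_*;c)=a\,u_*$, so that $u_*$ is a fixed direction with radial update $a$. The angular field $P_ub(u;c)$ has derivative $J-aI$ there. Its mean contraction rate $\mu=-\operatorname{tr}(J-aI)/(d-1)$ therefore satisfies

$$a=\mu-\lambda. \tag{6}$$

Any contraction that the leak does not supply appears as drift.

Let $\mathbf H_t$ and $\mathbf b$ denote the states and updates of all tokens in a sequence. The loop *settles* if $\mathbf H_t/t\to\mathbf H_*$, no token of $\mathbf H_*$ is zero, and every eigenvalue of $D\mathbf b(\mathbf H_*)$ has real part below one. This describes stable convergence of the directions in the drifting regime.

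**Lemma 6** (Long loops: the whole gradient is blind). Let the exit loss be $C^1$ and invariant under rescaling each token. If the loop settles, the gradient in $\Theta$ of the loss averaged over $K$ exits converges as $K\to\infty$. Its limit, the *long-loop gradient*, has the form

$$\sum_{i,\ell}p_i\otimes\varphi^\ell(u_i,c_i),\qquad\text{with }\langle p_i,u_i\rangle=0\text{ for every token }i.$$

**Theorem 7** (Conservation of the leak). Let $\Theta$ be any finite linear combination of long-loop gradients, taken at any parameters and inputs on which the loop settles. Then, for every direction $u$ and context $c$,

$$|\lambda(u;c)-\lambda_0(u;c)|\le\frac{A\,\|\Theta\|_{\rm op}}{d-1}. \tag{7}$$

This covers SGD with momentum and weight decay, for any number of steps. The restriction comes from training and not from capacity. If some $\psi_1^\ell$ is a nonzero constant, the model can represent the extra update $-\lambda u$ with $\|\Theta\|_{\rm op}=|\lambda|/\|\psi_1^\ell\|$. That leak exceeds the bound in (7) by a factor of order $d$.

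Settling already includes drift on the training inputs, so what Theorem 7 determines is the rate. By (6), at every fixed direction of every input, the drift equals $\mu-\lambda_0$ up to the error in (7). This also limits what further loops can achieve.

**Proposition 8** (Without a leak, convergence is slow). Fix a token whose contexts, at all sublayers, converge to $c$. Let $b(u_*;c)=a\,u_*$ with $a>0$, and let

$$\alpha>1+\frac{\lambda(u_*;c)}{a}+\frac1{d-1}.$$

Then the initial states for which $H_t/t\to a\,u_*$ and $\|u_t-u_*\|=O(t^{-\alpha})$ form a Lebesgue-null set.

Under Theorem 7, if $\lambda_0=0$ and $A\|\Theta\|_{\rm op}=O(a)$, the best possible exponent is $1+O(1/d)$. The proofs are in Appendix C.

**Resetting the scale.** Take one sublayer and a fixed context, and suppose the eigenvalues of $J-aI$ have negative real parts. Resetting the scale to $S$ after each loop gives the derivative $(SI+J)/(S+a)$ at $u_*$, whose spectral radius is below one for large $S$. The same weights then approach the same direction geometrically from nearby states. Accumulated scale can thus leave the limiting prediction unchanged while slowing the approach to it from geometric to polynomial.

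## 5 RELATED WORK

**Scale in looped models.** Anonymous (2026) identify the blind spot, building on a zero-gradient identity of Kanavalau et al. (2026), and test the remedies discussed here. Ouro normalizes between loops (Zhu et al., 2025), and Parcae builds decay into the carried state (Prairie et al., 2026). Labovich (2026) studies the stability of fixed points and reports that internal-recall pre-norm models do not reach them. For untied transformers, Heimersheim & Turner (2023) suggest informally that layers overshadow old features because cancelling them is hard. Theorem 2 proves a statement of this kind for loops.

**Growth at random or special weights.** Yang (2019) and Cirone et al. (2023) derive infinite-width limits of random weight-tied residual networks. The closest result is in Wang et al. (2026). For a random linear loop with multiplier $c$, they obtain the squared norm $\sum_m\binom km^2c^{2m}$, which is $|f_k|^2$ with constant steps. They also classify stable training scalings at infinite width. Karagodin et al. (2025) prove radial growth and polynomial clustering rates for pre-norm attention with identity weights. Our bound applies at finite width to nonlinear normalized loops. It holds uniformly over unaligned weights and over units chosen after the weights are seen, which is what makes it independent of the loss.

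**Gain against leak.** The comparison of a random network's gain with its leak goes back to Sompolinsky et al. (1988), and Mastrogiuseppe & Ostojic (2018) add low-rank structure in mean-field theory. In a pre-norm loop, drift takes the place of the missing leak. Condition (2) is a uniform form of asymptotic freeness (Voiculescu, 1991; Yang, 2020), and its proof uses Gaussian conditioning (Bolthausen, 2014).

**Conservation laws.** Symmetries of a loss constrain gradient descent (Kunin et al., 2021). Lemma 6 adapts the implicit gradient of equilibrium models (Bai et al., 2019) to a diverging state. The link between a radial constraint force and phase-volume contraction, which underlies (6), is familiar from thermostatted dynamics (Evans & Morriss, 1990).

## 6 LIMITATIONS

The constants in Sections 2–3 are large and give no numerical prediction at current widths. The horizon is at most polynomial in $d$, and Theorem 3 guarantees a crossing, not growth at every loop. A model can avoid the conclusion by switching its units off, varying their patterns, or aligning its weights. The raw and penalized models of Anonymous (2026) do keep their norms small, and we have not measured their gain or alignment. We ignore the normalizer's numerical epsilon and count learned normalizer gains as part of $R$. Section 4 does not cover feature learning or Adam, and at finite depth its conservation law has an extra term (Appendix C). Nothing here explains why the effect of scale control on perplexity depends on the training recipe.

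## 7 CONCLUSION

A wide, active pre-norm loop does not have to learn to drift. With unaligned weights and a noisy initial state, its gain forces the growth, and loss-side control has to produce alignment to stop it. With frozen rotation-invariant features and settled long loops, a normalized readout also keeps training from building the leak that would replace the drift. Gain and leak can both be computed from a block Jacobian, so the next step is to measure them in trained models.

## REFERENCES

Anonymous. The readout blind spot in looped language models. Under review at ICLR 2027, 2026.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

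N. Muca Cirone, M. Lemercier, and C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. arXiv:2303.17671, 2023.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

M. Dehghani et al. Universal transformers. *ICLR*, 2019.

D. J. Evans and G. P. Morriss. *Statistical Mechanics of Nonequilibrium Liquids*. Academic Press, 1990.

J. Geiping et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. arXiv:2502.05171, 2025.

S. Heimersheim and A. Turner. Residual stream norms grow exponentially over the forward pass. *AI Alignment Forum*, 2023.

A. Kanavalau, C. Amo Alonso, and S. Lall. Gated normalization removal and scale anchoring in pre-norm transformers. arXiv:2602.10408, 2026.

N. Karagodin, S. Ge, Y. Polyanskiy, and P. Rigollet. Normalization in attention dynamics. arXiv:2510.22026, 2025.

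D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

A. Labovich. Stability and generalization in looped transformers. arXiv:2604.15259, 2026.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 2018.

H. Prairie, Z. Novack, T. Berg-Kirkpatrick, and D. Y. Fu. Parcae: Scaling laws for stable looped language models. arXiv:2604.12946, 2026.

H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Physical Review Letters*, 1988.

D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae*, 1991.

S. Wang et al. Loop-μP: Residual scaling and hyperparameter transfer in looped transformers. arXiv:2606.18524, 2026.

G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

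G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.

R.-J. Zhu et al. Scaling latent reasoning via looped language models. arXiv:2510.25741, 2025.

## A PROOF DETAILS FOR SECTION 2

We use four standard facts. In them $\xi$ is a standard Gaussian vector.

- **(F1)** For Gaussian $R$ or $W^\top$, the largest singular value exceeds $\sqrt{N/d}+1+t$ with probability at most $e^{-dt^2/2}$. The same bound holds for the smallest falling below $\sqrt{N/d}-1-t$ (Davidson & Szarek, 2001). In particular, Gaussian weights are bounded with probability at least $1-2e^{-16d}$.
- **(F2)** A function of $\xi$ with Euclidean Lipschitz constant $\kappa$ differs from its median by more than $t$ with probability at most $2e^{-t^2/2\kappa^2}$ (Ledoux, 2001).
- **(F3)** The form $\xi^\top M\xi$ has mean $\operatorname{tr}M$ and variance at most $2\operatorname{tr}(M^\top M)$.
- **(F4)** For a bounded Lipschitz field $V(\xi)$, we have $\mathbb E(\xi^\top V-\operatorname{div}V)^2=\mathbb E\,V^\top V+\mathbb E\operatorname{tr}((DV)^2)$ (Bellec & Zhang, 2021).

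In this appendix, $C$ denotes constants that depend only on $B$.

### A.1 Rarity lemma

Fix $m,n$ and the patterns, with $r=m+n\ge1$. Let $\Phi(W,R)$ be the first inner product in (2), and let $\Phi_*$ be the term subtracted from it. Replacing one factor at a time shows that, for bounded weights,

$$|\Phi(W,R)-\Phi(W',R')|\le rB^{2r}\big(\|W-W'\|+\|R-R'\|\big). \tag{8}$$

This proves (b) whenever $\Lambda\ge2B^2$.

**Typical value.** We claim that, with probability at least $0.7$, Gaussian weights are bounded and $|\Phi-\Phi_*|\le C^r/\sqrt d$. Put $\eta=(100Br^3/d)^{1/2}$. If $\eta>1$, the claim follows from $|\Phi-\Phi_*|\le2B^{2r}$. Assume then that $\eta\le1$, so that $r<d$.

Take an independent standard Gaussian $x\in\mathbb R^d$. Starting from $x_{m+1}=y_{n+1}=x$, compute

$$x_i=WD_iRx_{i+1},\qquad y_i=WE_iRy_{i+1}.$$

This queries each of $R$ and $W$ on $r$ vectors, each determined by $x$ and earlier answers. Orthonormalize the queries to each matrix as they arrive. If a query lies in the span of earlier ones, add an arbitrary new direction instead.

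Given the past, each matrix is still Gaussian on the orthogonal complement of its earlier queries. Hence the answers to the orthonormal queries, $a_1,\dots,a_r\in\mathbb R^N$ for $R$ and $w_1,\dots,w_r\in\mathbb R^d$ for $W$, are independent standard Gaussian vectors, independent of $x$.

Consider the Gram matrix of $(x,w_1,\dots,w_r)$, whose mean is $I$. Consider also the matrices $(\langle D_ia_\alpha,E_ia_\beta\rangle)_{\alpha\beta}$ for $i\le\min(m,n)$, whose means are $\langle D_i,E_i\rangle I$. Together they have at most $5r^3$ entries, each of variance at most $2B/d$. By Markov's inequality, with probability at least $0.9$ all of these matrices are within $\eta$ of their means in operator norm.

On this event, and for bounded weights, expanding in the orthonormal queries gives, for $i\le\min(m,n)$,

$$\big|\langle x_i,y_i\rangle-\langle D_i,E_i\rangle\langle x_{i+1},y_{i+1}\rangle\big|\le\eta(B^2+1)\|x_{i+1}\|\|y_{i+1}\|.$$

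Apply this $\min(m,n)$ times. If $m=n$, the remaining inner product is $\langle x,x\rangle$, which is within $\eta$ of one. Otherwise it is $\langle x,Wv\rangle$ for a query $v$, which has size at most $\eta\|v\|$. All vectors involved have norm at most $C^r$, and $|\langle D_i,E_i\rangle|\le B$. Therefore $|\langle x_1,y_1\rangle-\Phi_*|\le C^r/\sqrt d$.

Given bounded weights, (F3) shows that $\langle x_1,y_1\rangle$ has mean $\Phi$ and variance at most $2B^{4r}/d$. Chebyshev's inequality and (F1) prove the claim.

**Uniformity.** By (8), $\Phi$ is $(2rB^{2r}/d)$-Lipschitz on the bounded weights as a function of the standard Gaussian entries of $\sqrt d\,(W,R)$. Extend it to all weights with the same constant. By the claim, the extension has median within $C^r/\sqrt d$ of $\Phi_*$. This is at most $\epsilon\Lambda^r/4$ for large $\Lambda$. By (F2),

$$\Pr\big[\text{bounded and }|\Phi-\Phi_*|>\epsilon\Lambda^r/2\big]\le2\exp\Big(-\frac{\epsilon^2d^2\Lambda^{2r}}{128\,r^2B^{4r}}\Big).$$

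Patterns form a space of dimension at most $Bqd$. Its operator-norm unit ball has a $1/(2r)$-net with at most $(5r)^{Bqd}$ points. Since $\Phi-\Phi_*$ is multilinear in the $r$ patterns, its supremum in absolute value is at most twice its maximum over the net. The probability in (a) is therefore at most

$$\sum_{r\ge1}2(r+1)(5r)^{rBqd}\exp\Big(-\frac{\epsilon^2d^2\Lambda^{2r}}{128\,r^2B^{4r}}\Big).$$

Because $1\le qd\le\epsilon^2d^2$, this is at most $e^{-\epsilon^2d^2}$ for a large enough $\Lambda(B)$. ∎

### A.2 Growth theorem

Put $T=c_0\log(1/\epsilon)$, $n_0=\lceil3BT\rceil$ and $Y=X(E)$, so that $\|Y\|_{\rm op}\le B^3$. The constants $C$ below do not depend on $c_0$. Choose $c_0\le1/16$ so small that every factor $e^{CT}$ below is at most $\epsilon^{-1/8}$. Then choose $\epsilon_0$ so that $T\ge2$. We repeatedly use

$$|\gamma_j|\le B,\qquad\sum_{j<k}1/s_j\le\pi_k,\qquad\prod_{j<k}(1+C/s_j)\le\pi_k^C\quad(C\ge1).$$

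**The Jacobian.** At almost every $\xi$ with $\pi_k<\infty$,

$$\Psi_k:=\frac{\partial H_k}{\partial H_0}=\prod_{j<k}\Big(I+\frac{X(D_j)P_j}{s_j}\Big),\qquad P_j=I-\frac{u_ju_j^\top}{d},$$

with later factors on the left. Kinks cause no difficulty, because a locally Lipschitz function has zero derivative almost everywhere on each level set. In particular $\|\Psi_k\|_{\rm op}\le\pi_k^{B^2}$.

Since $\|P_j-I\|=d^{-1/2}\le\epsilon$, removing the $P_j$ one at a time changes $\Psi_k$ by at most $\epsilon B^2\pi_k^{B^2+1}$ in the norm $\|\cdot\|$. Expand the remaining product and apply (2) to each term against $Y^n$. The main terms sum to $f_{k,n}$, and the errors sum to at most $\epsilon(B\Lambda)^n\pi_k^{\Lambda}$. Hence

$$|\langle Y^n,\Psi_k\rangle-f_{k,n}|\le\epsilon\,e^{CT}\qquad\text{if }n\le n_0\text{ and }\pi_k\le e^T. \tag{9}$$

The patterns $D_j$ depend on $\xi$ and on the weights, which is why (2) must be uniform.

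**From the Jacobian to the state.** Let $\bar s=\sigma e^{BT}$. If $\pi_k\le e^T$, then $|f_k|\le e^{BT}$, so (3) is immediate when $s_k>\bar s$. For the other case, fix $k\le k_{\max}$ and $n\le n_0$. Put $\omega(x)=\min(1,\max(0,1-x))$ and

$$\chi=\omega(\log\pi_k-T)\,\omega(s_k/\bar s-1),\qquad V=\chi\,(Y^n)^\top H_k/\sigma .$$

Set both to zero where $\pi_k=\infty$. They vanish in a neighborhood of each such point, so they are locally Lipschitz on all of $\mathbb R^d$.

Where $\chi>0$, we have $\pi_k\le e^{T+1}$ and $s_k\le2\bar s$. There, the derivative of $s_j$ with respect to $\xi$ in a direction $w$ has size at most $\sigma e^{CT}\|w\|$ for $j\le k$. Also $|D\log\pi_k[w]|\le\sum_{j<k}|Ds_j[w]|/s_j$. Since $\sigma\le1$, this gives $|D\chi[w]|\le e^{CT}\|w\|$. Consequently $\|V\|\le e^{CT}$ and $\|DV\|_{\rm op}\le e^{CT}$ almost everywhere. By (F4),

$$\mathbb E\big(\langle\xi,V\rangle-d^{-1}\operatorname{div}V\big)^2\le e^{CT}/d. \tag{10}$$

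Almost everywhere on $\{\chi=1\}$ we have $D\chi=0$. On that set the two terms in (10) are $\langle Y^n\xi,H_k\rangle/\sigma$ and $\langle Y^n,\Psi_k\rangle$.

Similarly, for $m,n\le n_0$, (F3) and (2) show that $\langle Y^m\xi,Y^n\xi\rangle$ has variance at most $e^{CT}/d$ and mean within $\epsilon e^{CT}$ of $\mathbf 1_{m=n}$.

Apply Chebyshev's inequality at level $d^{-1/8}\le\epsilon^{1/4}$, and take a union bound over $k,m,n$. The failure probability is at most $k_{\max}e^{CT}d^{-3/4}\le k_{\max}/\sqrt d$. Outside this event, (9) gives

$$\big|\langle Y^n\xi,H_k\rangle/\sigma-f_{k,n}\big|\le2\epsilon^{1/4},\qquad\big|\langle Y^m\xi,Y^n\xi\rangle-\mathbf 1_{m=n}\big|\le2\epsilon^{1/4} \tag{11}$$

for all $m,n\le n_0$ and all $k\le k_{\max}$ with $\pi_k\le e^T$ and $s_k\le\bar s$.

**Summing the coordinates.** For such $k$, let

$$y=\sum_{n\le n_0}f_{k,n}Y^n\xi,\qquad Q^2=\sum_{n\le n_0}f_{k,n}^2\ge1,\qquad\eta=2(n_0+1)\epsilon^{1/4}\le\epsilon^{1/8}\le e^{-2T}.$$

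By (11), $\|y\|^2\le(1+\eta)Q^2$ and $\langle y,H_k\rangle\ge\sigma(1-\eta)Q^2$. Cauchy–Schwarz gives $s_k\ge\sigma(1-2\eta)Q$.

Finally, $\sum_n|f_{k,n}|e^n\le\pi_k^{eB}\le e^{eBT}$. Since $B\ge10$, it follows that $\sum_{n>n_0}|f_{k,n}|\le e^{-2T}$, and so $Q\ge(1-e^{-2T})|f_k|$. Thus

$$s_k\ge(1-3e^{-2T})\,\sigma|f_k|\ge(1-e^{-T})\,\sigma|f_k|,$$

which is (3). ∎

## B PROOF DETAILS FOR SECTION 3

**Drift theorem.** Constants here may depend on $B,L,U,a,\gamma$. Increasing $a$ or $U$ only weakens (i) and (iii), so assume $a\ge\gamma/2$ and $U\ge\gamma$. We choose $C_1$ below, and then take $C_2$ large. In particular, $\epsilon\le\epsilon_0$, $\epsilon^{c_0}\le1/2$ and $KL\le\epsilon^{-1/2}\le d^{1/4}$. Theorem 2 with $k_{\max}=KL$ then fails with probability at most $d^{-1/4}$. Suppose that its conclusion holds together with (i)–(iii). We derive a contradiction.

Put

$$S'=S+LU,\qquad x_t=1+\frac{at}{S'},\qquad G_t=f_{tL}(1),\qquad w_t=\log\Big(1+\frac{\gamma}{s_{tL}+LU}\Big),$$

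and $\eta=(\gamma-a)/(2a)\le1/2$. For $y\ge a$,

$$1+\frac\gamma y=\Big(1+\frac ay\Big)\Big(1+\frac{\gamma-a}{y+a}\Big)\ge\Big(1+\frac ay\Big)^{1+\eta}.$$

Use (i) and (ii) within each loop. Then use (iii), apply this inequality with $y=S'+at'$, and telescope. We obtain

$$\log G_t\ \ge\ \sum_{t'<t}w_{t'}\ \ge\ (1+\eta)\log x_t. \tag{12}$$

*Step 1: $G_t$ is bounded wherever Theorem 2 applies.* The gains are nonnegative, so the numbers $f_{tL,n}/G_t$ are the law of a sum of independent Bernoulli variables with means $\gamma_j/(s_j+\gamma_j)$. Its variance is at most $\log G_t$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $1+4\sqrt{\log G_t}$ integers. Cauchy–Schwarz then gives

$$|f_{tL}|\ \ge\ \frac{3G_t}{4\,(1+4\sqrt{\log G_t})^{1/2}}\ \ge\ c_1G_t^{(1+\eta/2)/(1+\eta)}$$

for some $c_1>0$. If $\pi_{tL}\le\epsilon^{-c_0}$, then (3), (iii) and (12) give

$$\tfrac12\sigma|f_{tL}|\le s_{tL}\le S'x_t\le S'G_t^{1/(1+\eta)}.$$

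Comparing the two displays yields

$$\log G_t\le C_3\log(2S/\sigma). \tag{13}$$

*Step 2: Theorem 2 applies up to step $KL$.* Otherwise, let $k\le KL$ be the first step with $\pi_k>\epsilon^{-c_0}$, and put $t=\lfloor(k-1)/L\rfloor$. Then (13) holds at $t$. Since $|f_j|\ge1$, we also have $s_j\ge\sigma/2$ for every $j<k$.

Consider the contribution of a loop $t'<t$ to $\log\pi_k$.

- If $s_{t'L}\ge2LU$, every scale in that loop is at least $(s_{t'L}+LU)/3$. The contribution is at most a constant times $w_{t'}$.
- If $s_{t'L}<2LU$, the contribution is at most $L\log(1+2/\sigma)$, while $w_{t'}\ge\log(1+\gamma/(3LU))$.

The remaining steps contribute at most $L\log(1+2/\sigma)$. By (12) and (13),

$$\log\pi_k\le C_4\log(2/\sigma)\log(2S/\sigma).$$

This contradicts (4) once $C_2>C_4/c_0$.

*Step 3: the contradiction.* Now (12) and (13) hold at $t=K$, so $1+aK/S'\le(2S/\sigma)^{C_3}$. The constant $C_3$ does not depend on $C_1$, so this is false for large $C_1$. If the original slope was zero, then $w_t\ge\log(1+\gamma/S')$ for every $t$. In that case $K\log(1+\gamma/S')\le C_3\log(2S/\sigma)$, which is false for $K\ge C_1S\log(2S/\sigma)$ with $C_1$ large. ∎

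**Price of scale control.** By Theorem 3, weights that control scale lie in the set $\mathcal F$ of bounded weights that are not $\epsilon_*$-unaligned. Lemma 1(a) gives part (a).

By (F1) and Lemma 1(a), the initialization is $(\epsilon_*/2)$-unaligned except with probability $2e^{-16d}+e^{-\epsilon_*^2d^2/4}\le3e^{-d}$. Lemma 1(b) gives part (b).

For part (c), let $\mathbb P$ be the Gaussian law and $\mathbb Q$ the given one. Data processing for the indicator of $\mathcal F$ gives $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal F)\log(1/\mathbb P(\mathcal F))-\log2$. ∎

**Sharpness.** For (a), take Gaussian weights with $N=d$, $q=L=1$, $g_k=\mathrm{id}$, $E=I$, $h=v_k=0$ and $\sigma=1$. Every gain is one, and $H_k=f_k(WR)\xi$.

Fix $K$ and let $d\to\infty$. By Lemma 1 and (F3), the Gram matrix of $((WR)^n\xi)_{n\le K+1}$ tends to $I$ in probability. Both $s_k$ and $\|WRH_k\|$ therefore equal $(1+o(1))|f_k|$. Thus (3) is asymptotically an equality, and each update has norm $1+o(1)$. Conditions (i)–(iii) hold with probability tending to one for $U=S=2$ and $a=\gamma=1$, whatever $K$ is.

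For (b), take $E=I/2$, so that every gain is two. By (F1), the singular values of $R$ lie in $[1/2,4]$ with probability at least $1/2$. Suppose also that $\|W+R^\top\|_{\rm op}\le1/32$. For unit $u$ we then have $\langle u,WRu\rangle\le-1/8$ and $\|WRu\|\le17$. Hence $s_{k+1}^2\le s_k^2-s_k/4+289$ and $s_{k+1}\le s_k+17$, which give the stated bound.

It remains to bound the probability of the condition on $W$. Shifting a symmetric set by $-R^\top$ multiplies its Gaussian measure by at least $e^{-d\operatorname{tr}(R^\top R)/2}\ge e^{-8d^2}$. Shrinking the ball $\{\|W\|_{\rm op}\le4\}$ by a factor of 128 multiplies its measure by at least $128^{-4d^2}$. The total measure is therefore $e^{-O(d^2)}$. ∎

## C PROOF DETAILS FOR SECTION 4

Gradients are taken with respect to the RMS inner product, and $p\otimes\varphi$ is the map $\varphi'\mapsto p\,\langle\varphi,\varphi'\rangle$.

**Long-loop lemma.** Let $M=D\mathbf b(\mathbf H_*)$, $\Gamma=\partial_\Theta\mathbf b(\mathbf H_*)$ and $Z_t=\partial_\Theta\mathbf H_t/t$. For a fixed input the updates are bounded, so the states inside loop $t$, divided by $t$, also converge to $\mathbf H_*$. Each sublayer update is homogeneous of degree zero, so its state derivative is homogeneous of degree $-1$. Differentiating one loop gives

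$$Z_{t+1}=Z_t+\frac{(M-I+o(1))Z_t+\Gamma+o(1)}{t+1}.$$

The eigenvalues of $M-I$ have negative real parts. There is therefore a norm on the states and a $\delta>0$ for which $I+x(M-I)$ has operator norm at most $1-2\delta x$ for small $x>0$. In this norm, the distance $e_t$ from $Z_t$ to $(I-M)^{-1}\Gamma$ eventually satisfies

$$e_{t+1}\le\Big(1-\frac\delta{t+1}\Big)e_t+o(1/t).$$

Hence $e_t\to0$.

The exit loss satisfies $\mathcal L(\mathbf H_t)=\mathcal L(\mathbf H_t/t)$. Its gradient in $\Theta$ therefore tends to

$$\Gamma^*p=\sum_{i,\ell}p_i\otimes\varphi^\ell(u_i,c_i),\qquad p=(I-M^*)^{-1}\nabla\mathcal L(\mathbf H_*),$$

and so does the average over exits. Let $\mathbf H_*^{(i)}$ be $\mathbf H_*$ with every token except $i$ set to zero. Both $\mathbf b$ and $\mathcal L$ are invariant under rescaling token $i$, so $M\mathbf H_*^{(i)}=0$ and

$$\langle p,\mathbf H_*^{(i)}\rangle=\langle p,(I-M)\mathbf H_*^{(i)}\rangle=\langle\nabla\mathcal L(\mathbf H_*),\mathbf H_*^{(i)}\rangle=0.\qquad∎$$

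**Conservation theorem.** Write $\Theta$ as a finite sum $\sum_\nu p_\nu\otimes\varphi^{\ell_\nu}(u_\nu,c_\nu)$, absorbing scalar coefficients into $p_\nu$. Fix $u$ and $c$, and put

$$x_\nu=\langle u,u_\nu\rangle,\qquad\kappa_\nu(x)=\sum_m x^m\big\langle\psi_m^{\ell_\nu}(c),\psi_m^{\ell_\nu}(c_\nu)\big\rangle.$$

Since $A<\infty$, the series can be differentiated term by term on $[-1,1]$. The learned part of $b$ is $\sum_\nu p_\nu\kappa_\nu(x_\nu)$, and its contribution to $\operatorname{tr}J$ is

$$\sum_\nu\kappa_\nu'(x_\nu)\big(\langle p_\nu,u_\nu\rangle-x_\nu\langle p_\nu,u\rangle\big).$$

Let $\tilde\varphi=\bigoplus_{\ell,m}m\,u^{\otimes m}\otimes\psi_m^\ell(c)$. Then $\|\tilde\varphi\|\le A$ and $x_\nu\kappa_\nu'(x_\nu)=\langle\tilde\varphi,\varphi^{\ell_\nu}(u_\nu,c_\nu)\rangle$. Therefore

$$(d-1)(\lambda-\lambda_0)=\langle u,\Theta\tilde\varphi\rangle-\sum_\nu\kappa_\nu'(x_\nu)\langle p_\nu,u_\nu\rangle. \tag{14}$$

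The first term has size at most $A\|\Theta\|_{\rm op}$, and the sum vanishes by Lemma 6. ∎

Identity (14) also holds at finite depth and for any readout. The sum then collects the radial gradients received during training, and it is the only term through which (7) can fail.

**Slow convergence.** Suppose the set in Proposition 8 has positive measure. By Egorov's theorem, it contains a compact set $\mathcal A$ of positive measure on which the convergence and the $O(t^{-\alpha})$ bound are uniform. Let $\mathcal A_t$ be its image after $t$ loops.

At the state $su$, a sublayer has Jacobian determinant $\det(I+\partial_ub^\ell P_u/s)$. This is a nonzero polynomial in $1/s$, so it vanishes at finitely many points of each ray. The sublayer is thus a local diffeomorphism almost everywhere, and every $\mathcal A_t$ has positive measure.

For large $t$, the set $\mathcal A_t$ lies in the ball of radius $at/2$ about $at\,u_*$. On that ball the loop map $F_t$ has derivative $I+O(1/t)$, so it is injective. Uniformly on $\mathcal A_t$,

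$$\log\det DF_t=\frac{\operatorname{tr}J+o(1)}{at}=-\frac{(d-1)\lambda+o(1)}{at},\qquad\lambda=\lambda(u_*;c).$$

It follows that $\operatorname{vol}\mathcal A_t=t^{-(d-1)\lambda/a+o(1)}$.

On the other hand, $\mathcal A_t$ lies in a cylinder around the ray through $u_*$ with length $O(t)$ and radius $O(t^{1-\alpha})$. Its volume is therefore $O(t^{1+(d-1)(1-\alpha)})$. Comparing exponents gives $\alpha\le1+\lambda/a+1/(d-1)$, a contradiction. ∎
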